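# Consistency and Sharp Residual Bounds for Sample Average Approximation of Distributionally Robust Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Sample Average Approximation (SAA) of a Distributionally Robust Variational Inequality (DRVI) with a nonatomic reference measure and closed, convex, law invariant, uniformly integrable ambiguity sets. For locally dominated data that are continuous in the decision variable, we prove consistency of solutions and worst case distributions, with no uniqueness assumption. For bounded Lipschitz data on a bounded set in $\mathbb R^n$, we show that with high probability every SAA solution solves a perturbed DRVI exactly. With $N$ samples the residual is at most of order $\rho(n\log(1/\lambda)/N)$, where $\rho$ is an explicit modulus of the ambiguity set and $\lambda\le 1/N$ is the resolution at which the density must order the losses. This order is attained for every nontrivial ambiguity set when $n\ge2$, $N$ is large and $\lambda\le N^{-6}$.

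**Keywords** Distributional robustness, variational inequalities, law invariance, sample average approximation, rates of convergence

**Mathematics Subject Classification (2020)** 90C33, 90C15

## 1 Introduction

Let $\mathbb P$ be a reference probability measure on a Borel set $\Xi\subset\mathbb R^\ell$, with expectation $\mathbb E$, and let $\mathfrak A_1,\dots,\mathfrak A_r$ be sets of densities with respect to $\mathbb P$. Denote by $\mathcal N_X$ the normal cone mapping of a nonempty closed convex set $X\subset\mathbb R^n$. Consider functions $\phi_i:X\times\Xi\to\mathbb R$ and $\Phi_i:X\times\Xi\to\mathbb R^{n_i}$, where $n_i\ge1$ and $\sum_in_i=n$, and write $\phi_i^x=\phi_i(x,\cdot)$, $\Phi_i^x=\Phi_i(x,\cdot)$. The DRVI of Sun, Shapiro and Chen [17] asks for $x\in X$ and $\zeta=(\zeta_1,\dots,\zeta_r)$ such that

$$0\in\mathbb E[\zeta\Phi^x]+\mathcal N_X(x),\tag{1}$$

$$\zeta_i\in\arg\max_{\eta\in\mathfrak A_i}\mathbb E[\eta\phi_i^x],\quad i=1,\dots,r,\tag{2}$$

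where $\zeta\Phi^x:=(\zeta_1\Phi_1^x,\dots,\zeta_r\Phi_r^x)$. The model covers robust games and equilibria, so $\Phi$ need not be a gradient or be monotone.

The main convergence result of [17], its Theorem 2, states that a limit of SAA solutions solves (1)-(2). It requires Lipschitz continuity in $\xi$ and a unique worst case distribution at the limit. It also *assumes* that the empirical worst case distributions converge to that distribution. This is verified in [17, Proposition 4] under further conditions on the law of the loss and on the Kusuoka measures selected by the sample. No rate is given.

Empirical *values* of law invariant risk measures are consistent [16,8], and Li [10] bounds their sample complexity for divergence balls. Such results also apply to variational inequalities in which a risk measure acts on each component of the operator [3,13]. In (1)-(2), however, the *maximizer* for $\phi_i$ is integrated against a different function $\Phi_i$, and this maximizer can be nonunique and discontinuous in the data. The closest results treat gradient operators. Le [9] proves graphical convergence of empirical subdifferentials, without rates, for spectral risks with bounded spectrum and continuously differentiable losses. Davis and Drusvyatskiy [4] obtain graphical rates for weakly convex expectations, which include the Average Value-at-Risk once a threshold variable is added. Bayesian and Wasserstein ambiguity sets are studied in [11,15].

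This paper makes three contributions.

- Under a local domination condition, we prove the conclusion of [17, Theorem 2] without its uniqueness, Lipschitz and weak convergence hypotheses. If the worst case distribution is unique, the weights converge in a total variation sense (Theorem 1).
- For bounded $X$ and bounded data that are Lipschitz in $x$, we give a finite sample residual bound for all SAA solutions and all ambiguity sets satisfying Assumption 1 below. It needs no monotonicity, gradient structure or continuity of the law of the losses (Theorem 2).
- We show that the dependence of this bound on the dimension, the sample size and the resolution is sharp for each nontrivial ambiguity set, for $n\ge2$, large $N$ and $\lambda\le N^{-6}$ (Theorem 3).

Section 2 formulates the SAA problem. Sections 3 and 4 treat consistency and finite sample estimates, and section 5 gives lower bounds. The longer proofs are in the Appendix.

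## 2 Formulation of the SAA problem

**Assumption 1** *The measure $\mathbb P$ is nonatomic. Each $\mathfrak A_i$ is nonempty, convex, closed in $L_1$, uniformly integrable and law invariant, that is, it contains every density having the same law as one of its elements. The functions $\phi_i,\Phi_i$ are continuous in $x$ and measurable in $\xi$.*

This assumption is in force throughout. It covers the law invariant sets of [17], which are bounded in some $L_q$ with $q>1$, and also Kullback-Leibler balls. We drop the index $i$ when discussing one block.

Let $Z^\downarrow$ be the nonincreasing function on $(0,1)$ with the same law as a random variable $Z$. We use the following standard facts [1, Chapter 2].

- There is a variable $U$, uniform on $(0,1)$, with $Z=Z^\downarrow(U)$ a.s. We call it a *rank* of $Z$.
- Rearrangement does not increase $L_\infty$ distances, and $\mathbb E[\zeta Z]\le\int_0^1\zeta^\downarrow Z^\downarrow$ (Hardy-Littlewood inequality).
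- If $\int_0^tf\le\int_0^tg$ for all $t\in[0,1]$, then $\int_0^1\sigma f\le\int_0^1\sigma g$ for nonincreasing $\sigma\ge0$, provided the products are integrable (Hardy's lemma).

Put $\mathfrak S:=\{\zeta^\downarrow:\zeta\in\mathfrak A\}$ and $\mathcal R(Z):=\sup_{\zeta\in\mathfrak A}\mathbb E[\zeta Z]$. Then $\sigma(U)\in\mathfrak A$ for every $\sigma\in\mathfrak S$ and every uniform $U$, and $\mathcal R(Z)=\max_{\sigma\in\mathfrak S}\int\sigma Z^\downarrow$ for bounded $Z$. The set $\mathfrak A$ is *spectral* if one $\sigma$, its spectrum, attains this maximum for all bounded $Z$.

**Definition 1** Let $\lambda\ge0$. A density $\zeta$ is *$\lambda$-ordered* by $Z$ if, for all $\xi,\xi'$ in a set of probability one,
$$Z(\xi)>Z(\xi')+\lambda\quad\Longrightarrow\quad\zeta(\xi)\ge\zeta(\xi').$$

**Lemma 1** (i) *The set $\mathfrak A$ is closed under conditional expectation with respect to finite partitions.* (ii) *For bounded $Z$, every maximizer of $\mathbb E[\zeta Z]$ over $\mathfrak A$ is $0$-ordered by $Z$.*

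*Proof* (i) A conditional expectation $\zeta'$ of $\zeta\in\mathfrak A$ satisfies $\int_0^t\zeta'^\downarrow\le\int_0^t\zeta^\downarrow$ for all $t$. Hence $\mathbb E[\zeta'Z]\le\int\zeta^\downarrow Z^\downarrow\le\mathcal R(Z)$ for bounded $Z\ge0$ and, by adding constants, for all bounded $Z$. The separation theorem gives $\zeta'\in\mathfrak A$.

(ii) Take rationals $t<t'$ and $y<y'$. One of the sets $\{Z>t',\zeta<y\}$ and $\{Z<t,\zeta>y'\}$ is null. Otherwise, exchanging the values of $\zeta$ between two subsets of equal probability would preserve its law and increase $\mathbb E[\zeta Z]$. Now discard these countably many null sets. □

Let $\xi^1,\xi^2,\dots$ be iid with law $\mathbb P$, and write $\mathbb E_N[wZ]:=N^{-1}\sum_{j=1}^Nw_jZ(\xi^j)$ for $w\in\mathbb R^N$. Take a partition $B_1,\dots,B_N$ of $\Xi$ into sets of probability $1/N$ and define
$$\mathfrak A^N:=\Big\{w\in\mathbb R^N:\ \textstyle\sum_jw_j\mathbf 1_{B_j}\in\mathfrak A\Big\}.$$
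This set is convex, compact, permutation invariant and independent of the partition. By Lemma 1(i),

$$\mathcal R_N(Z):=\max_{w\in\mathfrak A^N}\mathbb E_N[wZ]=\mathcal R\Big(\sum_jZ(\xi^j)\mathbf 1_{B_j}\Big)=\max_{\sigma\in\mathfrak S}\int_0^1\sigma\hat Z^\downarrow,\tag{3}$$

where $\hat Z^\downarrow$ is the step function listing the values $Z(\xi^j)$ in nonincreasing order. Thus $\mathfrak A^N$ is the empirical set of [17], and the SAA problem is

$$0\in\mathbb E_N[w\Phi^x]+\mathcal N_X(x),\tag{4}$$

$$w_i\in\arg\max_{\eta\in\mathfrak A_i^N}\mathbb E_N[\eta\phi_i^x],\quad i=1,\dots,r.\tag{5}$$

A pair $(x,w)\in X\times\prod_i\mathfrak A_i^N$ is an *$\varepsilon$-solution* if the set in (4) is within distance $\varepsilon$ of zero and each $w_i$ is $\varepsilon$-optimal in (5). The *distributions* of $w$ are the measures $N^{-1}\sum_jw_{ij}\delta_{\xi^j}$, $i=1,\dots,r$.

## 3 Convergence of solutions and worst case distributions

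**Assumption 2** *For each $i$ and each compact $X_0\subset X$, let $\kappa:=\sup_{x\in X_0}(|\phi_i^x|+\|\Phi_i^x\|)$. There is a convex function $\Psi:\mathbb R_+\to\mathbb R_+$ with $\Psi(0)=0$ such that*
$$\sup_{\zeta\in\mathfrak A_i}\mathbb E[\Psi^*(\zeta)]<\infty\quad\text{and}\quad\mathbb E[\Psi(k\kappa)]<\infty\ \text{ for all }k>0,$$
*where $\Psi^*(y):=\sup_{t\ge0}\{ty-\Psi(t)\}$.*

By the de la Vallée Poussin theorem, Assumption 2 holds whenever $\kappa$ is bounded. It also holds if $\mathfrak A_i$ is bounded in $L_q$, $q\in(1,\infty]$, and $\kappa\in L_p$, $1/p+1/q=1$. The latter is a local form of the domination condition in [17, Remark 4]. That condition is not among the hypotheses of [17, Theorem 2], where convergence of the distributions is postulated instead.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold.*

(a) *W.p.1 the following is true. Whenever $(x_N,w_N)$ are $\varepsilon_N$-solutions of* (4)-(5) *along a subsequence, with $\varepsilon_N\to0$ and $x_N\to\bar x$, there is $\bar\zeta$ such that $(\bar x,\bar\zeta)$ solves* (1)-(2) *and, along a further subsequence, the distributions of $w_N$ converge weakly to the measures $\bar\zeta_i\mathbb P$.*

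(b) *Conversely, w.p.1, for each compact $X_0\subset X$ there are sample dependent $\varepsilon_N\to0$ with the following property. Every solution $(\bar x,\bar\zeta)$ with $\bar x\in X_0$ admits $\varepsilon_N$-solutions $(\bar x,w_N)$ whose distributions converge weakly to the measures $\bar\zeta_i\mathbb P$.*

(c) *Fix $\bar x$ and $i$ for which the maximizer $\bar\zeta_i$ in* (2) *is unique. Then w.p.1 every sequence in* (a) *with limit $\bar x$ satisfies*
$$\frac1N\sum_{j=1}^N\big|w_{N,ij}-\bar\zeta_i(\xi^j)\big|\to0.$$

*Remark 1* Uniform integrability cannot be omitted. Without it $\mathfrak A$ is not weakly compact, so by James' theorem (2) has no solution for some bounded measurable loss. The SAA problem with this loss and $\Phi=0$ is solved by every $x\in X$.

## 4 Finite sample estimates

From now on $C$ denotes an absolute constant, which may change from line to line.

### 4.1 A modulus of the ambiguity set

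For $a>0$ define

$$\rho(a):=\sup\{\mathcal R(Z):\ 0\le Z\le1,\ \mathbb E[Z^2]\le a\}.\tag{6}$$

For a single density, the corresponding supremum is the $K$-functional of the pair $(L_1,L_2)$, whose role in the tails of Rademacher sums was found by Montgomery-Smith [14]. The function $\rho$ is nondecreasing, and $\rho(0+)=0$ by uniform integrability. Taking $Z$ constant, and rescaling $Z$, shows that

$$\min\{1,\sqrt a\}\le\rho(a)\le1,\qquad\rho(ka)\le\sqrt k\,\rho(a)\quad(k\ge1).\tag{7}$$

*Example 1* For the Average Value-at-Risk set $\{\zeta\le1/\alpha\}$ we have $\rho(a)=\min\{1,\sqrt{a/\alpha}\}$. As $a\downarrow0$, the modulus is of order

- $\sqrt a$ for a $\chi^2$ ball $\{\mathbb E[(\zeta-1)^2]\le d\}$;
- $a^{1-1/q}$ for $\{\|\zeta\|_q\le d\}$, with $d>1$ and $1<q<2$;
- $1/\log(1/a)$ for a Kullback-Leibler ball of radius $d>0$.

The upper bounds follow from Hölder's inequality and, in the last case, from $\mathcal R(Z)\le t^{-1}(d+\log\mathbb E[e^{tZ}])$ with $t=\log(1/a)$. For the last two lower bounds take $Z=\mathbf 1_A$ with $\mathbb P(A)=a$, and mix the densities $1$ and $\mathbf 1_A/a$. In general $\rho(a)/\sqrt a$ increases to $\sup_{\zeta\in\mathfrak A}\|\zeta\|_2$ as $a\downarrow0$, so $\rho(a)=O(\sqrt a)$ iff $\mathfrak A$ is bounded in $L_2$.

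The modulus controls weighted sums of concomitants of order statistics; see [7] for their asymptotic theory with a fixed weight. Since the sample selects the weight in (5), we need a bound that is uniform over $\mathfrak S$.

**Lemma 2** *Let $U$ be uniform, $|W|\le1$ and $m(t):=\mathbb E[W\,|\,U=t]$. On $((k-1)/N,k/N]$ let $\hat m$ equal the value of $W$ at the sample point with the $k$-th smallest value of $U$. If $N\ge2$ and $Na\ge\log N$, then with probability at least $1-2e^{-Na}$,*
$$\sup_{\sigma\in\mathfrak S}\Big|\int_0^1\sigma(\hat m-m)\Big|\le C\rho(a).$$

*Proof* The left side is at most 2, so assume $a<1$. Let $t_l:=2^la$, and let $K$ be the first index with $t_K\ge1$. Then $K+1\le C\log N\le CNa$. Put $I_0:=(0,a]$ and $I_l:=(t_{l-1},t_l]$ for $1\le l\le K$. For $V\in\{W,1\}$ define
$$D_l^V:=\sup_t\big|(\mathbb E_N-\mathbb E)[V\mathbf 1\{U\in I_l,\,U\le t\}]\big|,\qquad S^V:=\Big(\sum_{l=0}^K(D_l^V)^2/t_l\Big)^{1/2}.$$
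Symmetrization, followed by Doob's inequality with the sample ordered by $U$, gives $\mathbb E[(D_l^V)^2]\le16t_l/N$. Hence $\mathbb E[S^V]\le C\sqrt a$.

Moreover, $S^V$ is the supremum of $|(\mathbb E_N-\mathbb E)[f]|$ over the functions
$$f=V\sum_lc_l\mathbf 1\{U\in I_l,\,U\le s_l\},\qquad\sum_lc_l^2t_l\le1,$$
where rational $c_l,s_l$ suffice. These functions satisfy $\mathbb E[f^2]\le1$ and $|f|\le B:=a^{-1/2}$. For such a class, Talagrand's inequality [2] gives $S^V\le2\mathbb E[S^V]+C(\sqrt{s/N}+Bs/N)$ with probability at least $1-e^{-s}$. Take $s=Na$ and put $D_l:=D_l^W+D_l^1$. With the stated probability,

$$\sum_lD_l^2/t_l\le Ca.\tag{8}$$

Let $\hat H$ be the empirical CDF of $U$. Then $\int_0^{\hat H(t)}\hat m=\mathbb E_N[W\mathbf 1\{U\le t\}]$. Since $|\hat m|\le1$, for $t\in I_k\cap(0,1]$ we get
$$\Big|\int_0^t(\hat m-m)\Big|\le\big|(\mathbb E_N-\mathbb E)[W\mathbf 1\{U\le t\}]\big|+|\hat H(t)-t|\le\sum_{l\le k}D_l.$$
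The left side is also at most $2t$. It is therefore at most $\int_0^tz$ for all $t\in[0,1]$, where
$$z:=(2+D_0/a)\mathbf 1_{I_0}+\sum_{l=1}^K\frac{D_l}{|I_{l-1}|}\mathbf 1_{I_{l-1}}.$$
As $|I_{l-1}|\ge t_l/4$ and $t_l\ge a$, (8) gives $0\le z\le C$ and $\int z^2\le Ca$. By Hardy's lemma, $|\int\sigma(\hat m-m)|\le\int\sigma z\le\mathcal R(z(U))\le C\rho(a)$ for all $\sigma\in\mathfrak S$. □

### 4.2 Residuals of SAA solutions

**Assumption 3** *The set $X$ lies in the unit ball, $|\phi_i|\le1$, $\|\Phi_i\|\le1$, and $\phi_i(\cdot,\xi)$, $\Phi_i(\cdot,\xi)$ are $1$-Lipschitz for all $i$ and $\xi$.*

Any problem with bounded $X$ and bounded data that are uniformly Lipschitz in $x$ can be rescaled to this form. The next theorem is our main result.

**Theorem 2** *Suppose that Assumptions 1 and 3 hold. Let $N\ge2$, $0<\lambda\le1/N$, $s>0$ and*
$$a:=\frac{n\log(1/\lambda)+s}{N}.$$
*With probability at least $1-e^{-s}$, for every $i$, every $x\in X$ and every maximizer $w_i$ in* (5), *there are $\zeta_i\in\mathfrak A_i$ and a measurable $\tilde\phi_i:\Xi\to[-1,1]$ such that:*

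(a) $\|\mathbb E[\zeta_i\Phi_i^x]-\mathbb E_N[w_i\Phi_i^x]\|\le C\rho_i(a)$;

(b) *$\zeta_i$ is $\lambda$-ordered by $\phi_i^x$, and $\mathbb E[\zeta_i\phi_i^x]\ge\mathcal R_i(\phi_i^x)-C\rho_i(a)$;*

(c) *$\zeta_i$ maximizes $\mathbb E[\eta\tilde\phi_i]$ over $\mathfrak A_i$, and $\mathbb E|\tilde\phi_i-\phi_i^x|\le C\sqrt a$. If $\mathfrak A_i$ is spectral, then moreover $\|\tilde\phi_i-\phi_i^x\|_\infty\le\lambda/2$.*

*In particular, the $x$-part of every SAA solution solves* (1)-(2) *exactly after each $\Phi_i$ is shifted by a constant vector of norm at most $C\rho_i(a)$ and $\phi_i^x$ is replaced by $\tilde\phi_i$.*

For spectral sets, accuracy in the worst case condition thus costs only a logarithm. For the Average Value-at-Risk, the residual is at most $C\sqrt{(n\log(1/\lambda)+s)/(\alpha N)}$ while the loss is changed by at most $\lambda/2$.

### 4.3 Distance to the solution set

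Let $\mathfrak F(x)$ be the set of vectors $\mathbb E[\zeta\Phi^x]$ with $\zeta$ satisfying (2), and let $X^*$ be the set of $x$-parts of solutions of (1)-(2). Consider the error bound

$$\operatorname{dist}(x,X^*)\le\gamma\operatorname{dist}\big(0,\mathfrak F(x)+\mathcal N_X(x)\big),\quad x\in X.\tag{9}$$

It holds, for example, if $X^*\neq\emptyset$ and $\mathfrak F$ is strongly monotone with modulus $1/\gamma$.

**Corollary 1** *Suppose that Assumptions 1 and 3 and* (9) *hold. Let $L\ge1$, and suppose that each $i$ satisfies one of the following conditions for all $x\in X$:*

(i) *$\mathfrak A_i$ is spectral and the CDF of $\phi_i^x$ is $L$-Lipschitz;*

(ii) *for every measurable $Z$ with $|Z|\le1$, each maximizer over $\mathfrak A_i$ for $Z$ is within $L_1$ distance $L\,\mathbb E|Z-\phi_i^x|$ of a maximizer for $\phi_i^x$.*

*Then for $N\ge2$ and $s>0$, with probability at least $1-e^{-s}$ every SAA solution satisfies*
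$$\operatorname{dist}(x,X^*)\le CL\gamma\sum_{i=1}^r\rho_i\Big(\frac{n\log N+s}N\Big).$$

*Remark 2* Condition (ii) holds with $L=C/d$ for the $\chi^2$ ball of radius $d>0$ if $\operatorname{Var}(\phi_i^x)\ge8d$ on $X$. Indeed, if $|Z|\le1$ and $\operatorname{Var}(Z)\ge4d$, the unique maximizer is $1+(Z-\mathbb E[Z])\sqrt{d/\operatorname{Var}(Z)}$. The variance is $4$-Lipschitz in $L_1$ on $\{|Z|\le1\}$, so this formula gives (ii) when $\mathbb E|Z-\phi_i^x|\le d$. Otherwise use that any two densities are at distance at most 2.

## 5 Lower bounds

Nonatomic standard probability spaces are isomorphic. Hence $\mathfrak S$ defines an ambiguity set $\{\zeta:\zeta^\downarrow\in\mathfrak S\}$, with the same modulus $\rho$, for every nonatomic reference measure. In this section $\mathfrak S$ is fixed and the rest of the problem is constructed.

**Theorem 3** *Suppose that $\mathfrak S$ contains a nonconstant function. There are $c>0$ and $N_0$, depending only on $\mathfrak S$, with the following property. Let $n\ge2$, $N\ge N_0$, $0<\lambda\le N^{-6}$ and $a:=n\log(1/\lambda)/N$. Then some DRVI on the unit ball of $\mathbb R^n$, with $r=1$ and ambiguity set given by $\mathfrak S$, satisfies Assumptions 1 and 3 and the following:*

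(a) *$X^*=\{0\}$, and for every $x\in X$ and every density $\zeta$ that is $\lambda$-ordered by $\phi^x$,*
$$\operatorname{dist}\big(0,\mathbb E[\zeta\Phi^x]+\mathcal N_X(x)\big)\ge c\rho(a)\|x\|;$$

(b) *with probability at least $1/4$, the SAA problem has a solution with $\|x\|=1$.*

*Remark 3* In this range, no choice of a $\lambda$-ordered density improves Theorem 2(a) by more than a factor depending on $\mathfrak S$. Taking $\lambda=e^{-N}$ gives $\rho(a)=1$. Then (9) holds with $\gamma=1/c$ by Lemma 1(ii), yet with probability at least $1/4$ an SAA solution lies at distance 1 from $X^*$. So Corollary 1 fails if (i) and (ii) are simply dropped.

The modulus also limits methods other than SAA.

**Proposition 1** *For every $\mathfrak S$ and $N$ there are two DRVIs with $n=r=1$, satisfying Assumptions 1 and 3 and differing only in the reference measure, such that each has a unique solution $x$. Any estimator based on $N$ samples has error at least $\rho(1/N)/4$, with probability at least $1/6$, for one of them.*

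*Proof* Choose a strictly decreasing $z:[0,1]\to[0,1]$ with $\int z^2\le1/N$ and $R:=\max_{\sigma\in\mathfrak S}\int\sigma z\ge\rho(1/N)/2$. Such a function is obtained by mixing a nearly optimal nonincreasing function in (6) with $(1-t)/\sqrt N$. Let $\xi=(U,W)$, where $U$ is uniform, $W\in\{-1,1\}$ and $\mathbb E_\pm[W|U]=\pm z(U)/2$. Take $X=[-1,1]$, $\phi=z(U)$ and $\Phi=(x-W)/2$.

For a maximizer $\zeta$, Lemma 1(ii) shows that, outside a null set of $u$, the intervals between $\zeta(u,-1)$ and $\zeta(u,1)$ have disjoint interiors. Hence $\zeta$ is a.s. a function of $U$, and the unique solution is $x_\pm=\mathbb E_\pm[\zeta W]=\pm R/2$. The Hellinger affinity of the two sample laws is
$$\Big(\int_0^1\sqrt{1-z^2/4}\Big)^N\ge\Big(1-\frac1{4N}\Big)^N\ge\frac34.$$
Their total variation distance is thus at most $\sqrt7/4<2/3$, and Le Cam's two point inequality gives the claim. □

## 6 Concluding remarks

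Under Assumptions 1 and 2, the SAA of a DRVI is consistent whether or not the worst case distribution is unique. For bounded Lipschitz problems, its residual is governed by the modulus (6). The sharpness in Theorem 3 concerns the SAA residual over $\lambda$-ordered densities. We do not claim it for the optimality gap in Theorem 2(b), the $L_1$ bound in Theorem 2(c), or the factor $n\log N$ in Corollary 1. We also leave open whether another method can come closer to the bound $\rho(1/N)$ of Proposition 1.

## 7 Appendix

**Proof of Theorem 1.** We transport $\mathbb P$ to the sample, a device used for point clouds in [6].

*Step 1: a coupling.* Let $G(\xi):=(\xi,\phi(\cdot,\xi),\Phi(\cdot,\xi))$. For part (c), append a fixed version of $\bar\zeta_i(\xi)$. With locally uniform convergence of functions on $X$, the map $G$ is measurable with values in a separable metric space. For each $k$ choose a finite partition $A_0,A_1,\dots$ of $\Xi$ with $\mathbb P(A_0)\le1/k$ and $\operatorname{diam}G(A_l)\le1/k$ for $l\ge1$. W.p.1 the empirical frequencies of all these sets converge to their probabilities.

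Suppose that $N_l$ of the first $N$ sample points lie in $A_l$. Give $\min\{N_l,\lfloor N\mathbb P(A_l)\rfloor\}$ of them disjoint cells $B_j\subset A_l$ of probability $1/N$, and divide the rest of $\Xi$ equally among the remaining points. Put $T_N:=\xi^j$ on $B_j$. For large $N$, the distance between $G\circ T_N$ and $G$ exceeds $1/k$ with $\mathbb P$-probability at most $2/k$. Letting $k$ grow slowly with $N$, we obtain $G\circ T_N\to G$ in $\mathbb P$-probability.

For a fixed integrable $f\ge0$, the sequence $f\circ T_N$ is uniformly integrable w.p.1. This follows from the strong law applied to $f\mathbf 1\{f>m\}$, $m\in\mathbb N$. We use it for $f=\bar\zeta_i$ and for $f=\Psi(2k\kappa)$, $k\in\mathbb N$, with $X_0$ ranging over intersections of $X$ with balls of integer radius. Fix a sample for which all these statements hold.

*Step 2: convergence of the data.* For one block put
$$\Delta_N:=\sup_{x\in X_0}\big(|\phi^x\circ T_N-\phi^x|+\|\Phi^x\circ T_N-\Phi^x\|\big).$$
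Then $\Delta_N\to0$ in probability, and $2\Psi(k\Delta_N)\le\Psi(2k\kappa)\circ T_N+\Psi(2k\kappa)$. Hence $\mathbb E[\Psi(k\Delta_N)]\to0$. Young's inequality gives
$$\mathcal R(\Delta_N)\le k^{-1}\Big(\mathbb E[\Psi(k\Delta_N)]+\sup_{\zeta\in\mathfrak A}\mathbb E[\Psi^*(\zeta)]\Big).$$
Since $k$ is arbitrary, $\mathcal R(\Delta_N)\to0$. The same argument shows that $\mathcal R(|\phi^{x_N}-\phi^{\bar x}|+\|\Phi^{x_N}-\Phi^{\bar x}\|)\to0$ when $x_N\to\bar x$, and that $\mathcal R(\kappa\mathbf 1\{\kappa>m\})\to0$ as $m\to\infty$. By the last limit, $\mathbb E[\zeta\phi^{\bar x}]$ and $\mathbb E[\zeta\Phi^{\bar x}]$ are continuous on $\mathfrak A$ in the weak topology of $L_1$.

*Step 3: parts* (a) *and* (b). Put $\zeta_N:=\sum_jw_{N,j}\mathbf 1_{B_j}\in\mathfrak A$, so that $\mathbb E_N[w_NZ]=\mathbb E[\zeta_N\,Z\circ T_N]$. By the Dunford-Pettis theorem, along a subsequence $\zeta_N$ converges weakly to some $\bar\zeta\in\mathfrak A$ in every block. Step 2 and (3) yield
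$$\mathbb E_N[w_N\Phi^{x_N}]\to\mathbb E[\bar\zeta\Phi^{\bar x}],\quad\mathbb E_N[w_N\phi^{x_N}]\to\mathbb E[\bar\zeta\phi^{\bar x}],\quad\mathcal R_N(\phi^{x_N})\to\mathcal R(\phi^{\bar x}).$$
Since $\mathcal N_X$ has closed graph, (1)-(2) follow. For bounded Lipschitz $f$ we have $\mathbb E[\zeta_N\,f\circ T_N]\to\mathbb E[\bar\zeta f]$, because $T_N$ tends to the identity in probability and $\mathfrak A$ is uniformly integrable. This proves (a).

For (b) take $w_{N,j}:=N\mathbb E[\bar\zeta\mathbf 1_{B_j}]$. Then $w_N\in\mathfrak A^N$ by Lemma 1(i), and $\mathbb E_N[w_NZ]=\mathbb E[\bar\zeta\,Z\circ T_N]$. So (b) holds with $\varepsilon_N=2\sum_i\mathcal R_i(\Delta_{N,i})$.

*Step 4: part* (c). By uniqueness and Step 3, $\zeta_N\to\bar\zeta$ weakly. Let $U$ be a rank of $\phi^{\bar x}$ and put $\zeta_N':=\zeta_N^\downarrow(U)\in\mathfrak A$. Helly's theorem and uniform integrability make $\{\zeta_N'\}$ relatively compact in $L_1$. Since
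$$\mathbb E[\zeta_N'\phi^{\bar x}]\ge\mathbb E[\zeta_N\phi^{\bar x}]\to\mathcal R(\phi^{\bar x}),$$
each limit point is a maximizer. Thus $\zeta_N'\to\bar\zeta$ in $L_1$.

We finish with a strict convexity argument as in [19]. For $f(t)=\sqrt{1+t^2}$ we have $\mathbb E[f(\zeta_N)]=\mathbb E[f(\zeta_N')]\to\mathbb E[f(\bar\zeta)]$. As $f'$ is bounded, the nonnegative variables $f(\zeta_N)-f(\bar\zeta)-f'(\bar\zeta)(\zeta_N-\bar\zeta)$ tend to zero in mean. Hence $\zeta_N\to\bar\zeta$ in probability, and so in $L_1$. Also $\bar\zeta\circ T_N\to\bar\zeta$ in $L_1$ by Step 1. The average in (c) equals $\mathbb E|\zeta_N-\bar\zeta\circ T_N|$, which therefore tends to zero. □

**Proof of Theorem 2.** Put $\tau:=\lambda/10$. By (7), $\lambda\le\min\{1,\sqrt a\}\le\rho(a)$. The idea is to tilt the loss slightly in each direction of the operator, which bounds the effect of near ties, and then to merge the resulting ranks.

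*Step 1: a good event.* For each block take $\tau^2$-nets $X'$ of $X$ and $D$ of the unit sphere of $\mathbb R^{n_i}$, each with at most $(3/\tau^2)^n$ points. For $(x',u)\in X'\times D$ put
$$W_u:=u^\top\Phi^{x'},\qquad Z_u:=\phi^{x'}+\tau W_u,$$
and let $U_u$ be a rank of $Z_u$. The dependence on $x'$ is suppressed.

Apply Lemma 2, with $C_1a$ in place of $a$, to all pairs $(U_u,W_u)$, and to each $\phi^{x'}$ paired with its own rank. By the Dvoretzky-Kiefer-Wolfowitz inequality [12], the empirical CDF of $\phi^{x'}$ is uniformly within $\sqrt{C_1a}$ of its CDF, except with probability $2e^{-2C_1Na}$. Since $r\le n$ and $\lambda\le1/2$, the total failure probability is at most
$$6r(3/\tau^2)^{2n}e^{-C_1Na}\le e^{-s}$$
for a large absolute constant $C_1$. We work outside this failure event. We may also assume that the finitely many rank identities hold at the sample points, with distinct values of each rank.

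Fix $x\in X$, a maximizer $w$ in (5), and $x'\in X'$ with $\|x-x'\|\le\tau^2$. Let $g$ and $\hat g$ be the true and empirical nonincreasing rearrangements of $\phi^x$. They differ from those of $\phi^{x'}$ by at most $\tau^2$. The $L_1$ distance between quantile functions equals that between CDFs, so

$$\sup_{\sigma'\in\mathfrak S}\Big|\int\sigma'(\hat g-g)\Big|\le C\rho(a),\qquad\int|\hat g-g|\le C\sqrt a.\tag{A1}$$

*Step 2: comparison in each direction.* If $\mathfrak A$ is spectral, let $\sigma$ be its spectrum. Otherwise let $\sigma$ be the step function listing the entries of $w$ in nonincreasing order. In both cases $\sigma\in\mathfrak S$, and (3) and the rearrangement inequality give

$$\mathbb E_N[wZ]\le\int\sigma\hat Z^\downarrow\ \text{ for all }Z,\qquad\int\sigma\hat g=\max_{\sigma'\in\mathfrak S}\int\sigma'\hat g.\tag{A2}$$

Fix $u\in D$. Let $w'$ give the weight $N\int_{(k-1)/N}^{k/N}\sigma$ to the sample point with the $k$-th smallest $U_u$. Then $w'\in\mathfrak A^N$ by Lemma 1(i). By (A2) and the optimality of $w$,
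$$\mathbb E_N[w'Z_u]=\int\sigma\hat Z_u^\downarrow\ge\mathbb E_N[wZ_u],\qquad\mathbb E_N[w\phi^x]\ge\mathbb E_N[w'\phi^x].$$
Adding these inequalities gives $\tau\mathbb E_N[(w-w')W_u]\le2\tau^2$. In the notation of Lemma 2, $\mathbb E_N[w'W_u]=\int\sigma\hat m$ and $\mathbb E[\sigma(U_u)W_u]=\int\sigma m$. Hence
$$\mathbb E_N[wW_u]\le\mathbb E[\sigma(U_u)W_u]+C\rho(a).$$

Put $y:=\mathbb E_N[w\Phi^x]$ and $y_u:=\mathbb E[\sigma(U_u)\Phi^x]$. We have shown that $u^\top(y-y_u)\le C\rho(a)$ for $u\in D$. As $D$ is a net, $e^\top y\le\max_ue^\top y_u+C\rho(a)$ for every unit vector $e$. By separation there are $\alpha_u\ge0$ with $\sum_u\alpha_u=1$ and

$$\Big\|y-\sum_u\alpha_uy_u\Big\|\le C\rho(a).\tag{A3}$$

Also $\|Z_u-\phi^x\|_\infty\le2\tau$, so $|\phi^x-g(U_u)|\le4\tau$ a.s. for every $u$.

*Step 3: merging the ranks.* Partition $(0,1)$ into finitely many intervals $J_l$ on whose interiors $g$ oscillates by at most $\tau$. Refine the partition until the function $\bar\sigma$, obtained by averaging $\sigma$ over each interval, satisfies $\int|\sigma-\bar\sigma|\le\tau$.

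Given finitely many integrable functions $f$, Lyapunov's theorem [5] provides a partition $(E_u)_{u\in D}$ of $\Xi$ with $\mathbb E[\mathbf 1_{E_u}f]=\alpha_u\mathbb E[f]$ for all $u$ and $f$. Apply it to the indicators of the sets $\{U_u\in J_l\}$ and to the components of $\bar\sigma(U_u)\Phi^x$. The sets
$$A_l:=\bigcup_u\big(E_u\cap\{U_u\in J_l\}\big)$$
partition $\Xi$, and $\mathbb P(A_l)=|J_l|$. Choose a uniform variable $U$ with $U\in J_l$ on $A_l$. On $E_u$ the variables $U$ and $U_u$ lie in the same interval. Therefore

$$\Big\|\mathbb E[\sigma(U)\Phi^x]-\sum_u\alpha_uy_u\Big\|\le2\tau,\qquad|\phi^x-g(U)|\le5\tau=\lambda/2\ \text{ a.s.}\tag{A4}$$

*Step 4: conclusion.* Let $\zeta:=\sigma(U)\in\mathfrak A$. Part (a) follows from (A3) and (A4).

Outside a null set, $\phi^x(\xi)>\phi^x(\xi')+\lambda$ implies $U(\xi)<U(\xi')$ by (A4), so $\zeta$ is $\lambda$-ordered. By (A4), (A1) and (A2),
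$$\mathbb E[\zeta\phi^x]\ge\int\sigma g-\lambda/2\ge\mathcal R(\phi^x)-C\rho(a).$$
This proves (b).

For (c), take $\tilde\phi:=g(U)$ in the spectral case and $\tilde\phi:=\hat g(U)$ otherwise. Then $\mathbb E[\zeta\tilde\phi]=\mathcal R(\tilde\phi)$, by the definition of the spectrum or by (A2). The bounds on $\tilde\phi-\phi^x$ follow from (A4) and (A1). □

**Proof of Corollary 1.** Apply Theorem 2 with $\lambda=1/N$. By part (a) and (9), it suffices to find, in each block, an exact maximizer for $\phi^x$ within $L_1$ distance $CL\rho(a)$ of $\zeta$. Under (ii) this follows from part (c) and (7), since any two densities are at distance at most 2.

Under (i), let $H$ be the CDF of $\phi^x$. Then $U_0:=1-H(\phi^x)$ is a rank of $\phi^x$, so $\sigma(U_0)$ is an exact maximizer. Since $U=1-H(g(U))$, (A4) gives $|U-U_0|\le\beta:=L/N$. Extend $\sigma$ by zero beyond 1. Then
$$\mathbb E|\sigma(U_0)-\sigma(U)|=2\mathbb E[(\sigma(U_0)-\sigma(U))_+]\le2\int_0^1(\sigma(t)-\sigma(t+\beta))\,dt=2\int_0^\beta\sigma.$$
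The last term is at most $2\rho(\beta)\le CL\rho(a)$ by (6) and (7). □

**Proof of Theorem 3.** We place many independent losses in small disjoint neighborhoods, so that one of them overfits the sample. This mechanism is familiar from counterexamples to uniform laws, e.g., [18]. Below, $N_0$ is enlarged as needed, depending only on $\mathfrak S$. Put $b:=\min\{1,a/100\}$. Since $Na\ge12\log N$, we may assume $b\ge1/N$. By (7), $\rho(b)\ge\rho(a)/10$.

*Step 1: a loss profile.* Choose $\sigma_0\in\mathfrak S$ and a nonincreasing $z_0:(0,1)\to[0,1]$ with $\int z_0^2\le b$ and $\int\sigma_0z_0\ge\rho(b)/2$. Set $z_0=1$ on $(-\infty,0]$. For $t\in[0,2]$ define
$$z_1(t):=z_0(t/2-1/N),\qquad z_2(t):=\sqrt b\,(1-t/2),\qquad z:=(z_1+z_2)/2.$$
Then $0\le z\le1$, $\int_0^1z_1^2\le4b$ and $\int_0^1z^2\le3b$.

For $v\in[0,2]^N$, let $w(v)$ be the maximizer of $\sum_jw_jz(v_j)$ over $\mathfrak A^N$ with least Euclidean norm. This map is measurable and commutes with permutations. For $V$ uniform on $[0,1]^N$ put
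$$\Gamma:=\mathbb E\Big[N^{-1}\sum_jw_j(V)z(V_j)\Big]-\int_0^1z.$$

Let $V_{(1)}<\dots<V_{(N)}$ be the order statistics, and let $\bar\sigma_k$ be the average of $\sigma\in\mathfrak S$ over $((k-1)/N,k/N)$. Optimality of $w(V)$ gives
$$2\Gamma\ge N^{-1}\sum_k(\bar\sigma_k-1)\,\mathbb E[z_1(V_{(k)})+z_2(V_{(k)})].$$
By Chebyshev's sum inequality, the contributions of $z_1$ and $z_2$ are both nonnegative.

Markov's inequality shows that $V_{(k)}\le2k/N$ with probability at least $1/2$. Hence $\mathbb E[z_1(V_{(k)})]\ge z_0((k-1)/N)/2$. Keeping only $z_1$, with $\sigma=\sigma_0$, we get
$$2\Gamma\ge\rho(b)/4-2\sqrt b.$$
Now keep only $z_2$, with a fixed nonconstant $\sigma\in\mathfrak S$. Since $\mathbb E[V_{(k)}]=k/(N+1)$, for large $N$ we get
$$2\Gamma\ge\vartheta\sqrt b,\qquad\vartheta:=\tfrac14\int_0^1t(1-\sigma(t))\,dt>0.$$
These two bounds show that $\delta:=\Gamma/4$ satisfies

$$1\ge\delta\ge c_1\rho(b)\ge c_1N^{-1/2},\tag{A5}$$

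where $c_1>0$ depends only on $\mathfrak S$.

*Step 2: the problem.* Let $\theta:=\sqrt\lambda$ and $\beta:=N^{-2}$. Lift a maximal $2\theta$-separated subset of the unit ball of $\mathbb R^{n-1}$ to the upper hemisphere. This gives $2\theta$-separated unit vectors $x_1,\dots,x_M\in\mathbb R^n$, with
$$M\ge(2\theta)^{-(n-1)}\ge\lambda^{-n/8}=e^{Na/8}.$$
Let $\xi=(W,U_1,\dots,U_M)$ be uniform on $\{-1,1\}\times[0,1]^M$. Put $h_k(x):=(1-\|x-x_k\|/\theta)_+$ and
$$\phi(x,\xi):=\frac\theta2\sum_kh_k(x)\,z\big(U_k+\beta\mathbf 1\{W=1\}\big)-\lambda W\Big(1-\sum_kh_k(x)\Big),$$
$$\Phi(x,\xi):=\tfrac12(\delta-W)x.$$
At most one $h_k$ is positive at any point. So $\phi$ is $(1/2+\theta)$-Lipschitz in $x$, and Assumption 3 holds.

The difference $\phi(x,(-1,u))-\phi(x,(1,u))$ is a convex combination of $2\lambda$ and the numbers
$$\frac\theta2\big(z(u_k)-z(u_k+\beta)\big)\ge\frac{\theta\sqrt b\,\beta}8\ge\frac{\theta N^{-5/2}}8>\lambda,$$
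where we used $\theta\le N^{-3}$ and $N>64$. Thus a $\lambda$-ordered density satisfies $\zeta(-1,u)\ge\zeta(1,u)$ for a.e. $u$, so that $\mathbb E[\zeta W]\le0$. Every element of $\mathbb E[\zeta\Phi^x]+\mathcal N_X(x)$ then has the form $tx$ with $t\ge\delta/2$. With (A5), this proves the inequality in (a). Lemma 1(ii) and $\Phi(0,\cdot)=0$ give $X^*=\{0\}$.

*Step 3: spurious solutions.* With probability at least $1/2$, at least half of the sampled signs $W^j$ equal 1. Condition on such signs, and relabel the sample so that $W^j=1$ for odd $j$. The vectors
$$v^k:=\big(U_k^j+\beta\mathbf 1\{W^j=1\}\big)_{j\le N},\quad k=1,\dots,M,$$
are conditionally independent, and each has density 1 on $[\beta,1]^N$.

The weights $w(v^k)$ solve (5) at $x_k$. They also satisfy (4) there if $\mathbb E_N[w(v^k)W]\ge\delta$. As the weights are nonnegative, this is the case if $v^k\in A$, where
$$A:=\{v\in[\beta,1]^N:Y(v)\ge\delta\},\qquad Y(v):=N^{-1}\sum_{j\le N/2}\big(w_{2j-1}(v)-w_{2j}(v)\big).$$

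To estimate the volume $|A|$, consider on $[0,1]^N$ the probability density
$$\Lambda(v):=\prod_{j\le N/2}\Big(1+\frac{z(v_{2j-1})-z(v_{2j})}2\Big),\qquad\int\Lambda^2\le(1+3b/2)^{N/2}\le e^{Nb}.$$
The difference $w_{2j-1}-w_{2j}$ changes sign when the coordinates of the $j$-th pair are exchanged. It is unchanged by exchanges within other pairs. Averaging over all these exchanges gives
$$\int(w_{2j-1}-w_{2j})\Lambda=\tfrac12\mathbb E\big[(w_1(V)-w_2(V))(z(V_1)-z(V_2))\big]=\frac{N\Gamma}{N-1},$$
where the last equality uses exchangeability and $\sum_jw_j=N$. Hence $\int Y\Lambda\ge\Gamma/2=2\delta$. Since $Y\le1$, the set $\{Y\ge\delta\}$ has $\Lambda$-probability at least $\delta$.

The one-dimensional marginal densities of $\Lambda$ are at most 2. So the complement of $[\beta,1]^N$ has $\Lambda$-probability at most $2/N$, which is at most $\delta/2$ by (A5). Thus $\int_A\Lambda\ge\delta/2$, and the Cauchy-Schwarz inequality gives $|A|\ge\delta^2e^{-Nb}/4$. Using $Na\ge12\log N$, we obtain
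$$M|A|\ge\frac{c_1^2}{4N}\,e^{Na(1/8-1/100)}\ge\frac{c_1^2}4N^{0.38}\ge1$$
for $N\ge N_0$. Some $v^k$ therefore lies in $A$ with conditional probability at least $1-e^{-1}>1/2$. This proves (b). □
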